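# How Much Do Correlations Lose? Optimal Error Exponents for Partial Recovery of Ising Trees from Noisy Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering an Ising tree, up to its equivalence class, when each node is observed through its own unknown bit-flip noise. The standard algorithms for this task, like the distance methods of phylogenetics, see the data only through empirical correlations. Tandon, Yuan and Tan (2021) compared the error exponents of two of them. This paper determines how far the *best* such algorithm can fall behind maximum likelihood. First, for noisy Markov chains and every $k$, we find the best error exponent attainable from $k$-wise empirical marginals, up to constant factors. On a homogeneous chain with noiseless endpoints and edge flip probability $p$, it is $p^{1+2^{1-k}}$ for even $k$, whereas maximum likelihood attains $p$. Second, we exhibit chains on which marginals of any fixed order require nearly the *square* of the optimal number of samples. Finally, we show that nothing worse can happen. On every tree, one estimator based on pairwise correlations attains the square of the optimal exponent up to logarithmic factors. For a fixed maximum edge correlation it attains a constant fraction of that exponent, whatever the size, shape and noise levels.

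## 1. Introduction

Tree-structured graphical models describe many dependent variables through a few pairwise interactions. When an Ising tree is observed directly, its empirical correlations are sufficient statistics, and the maximum likelihood tree can be computed from them (Chow & Liu, 1968).

This paper concerns what happens when the samples are noisy. Under unknown, unequal noise, the tree is identifiable only up to an equivalence class (Katiyar et al., 2020). Tandon et al. (2021) proposed Symmetrized Geometric Averaging (SGA) for recovering this class. They expressed the error exponents of two four-node tests as optimization problems, and found numerically that the test which averages more correlations is usually better.

Their comparison raises the question of how far averaging can go. Noise destroys the sufficiency of correlations, so even an ideal use of all of them might fall short of maximum likelihood. The same question has long been debated in phylogenetics, where correlation-based algorithms are called distance methods. We answer it as follows.

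- Firstly, we prove an impossibility result for *every* estimator that uses marginals of order $k$, and we match it with a test based on nested averages. This determines the best exponent of each order on noisy Markov chains. On a homogeneous chain the answers are $p^{3/2},p^{9/8},p^{33/32},\dots$ for $k=2,4,6,\dots$, so no fixed order reaches the optimal value $p$.

- Secondly, we construct chains with identical noise at all nodes on which the loss is quadratic for every fixed $k$. For small constant noise, the loss also appears in the sample complexity at constant error probability.

- Finally, we prove that the loss is at most quadratic on every tree, up to logarithmic factors. The constants are absolute, and the tree may contain unobserved nodes.

### 1.1 Related Work

Error exponents of the Chow–Liu algorithm were derived by Tan et al. (2011) and, under identical noise, by Tandon et al. (2020). Our benchmark, the best exponent of a consistent estimator, goes back to Bahadur (1960); see also Kester & Kallenberg (1986). Casanellas et al. (2021) identified partial recovery with a phylogenetic reconstruction problem.

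Steel et al. (1988) pointed out that distances discard information. Lower bounds are known for particular distance methods (Lacey & Chang, 2006) and for methods given only an inaccurate distance oracle (King et al., 2003). Roch (2010) showed that averaging the actual distances beats the oracle model. In the Kesten–Stigum regime, with bounded and discretized edge lengths, it matches the logarithmic sample size of maximum likelihood (Roch & Sly, 2017). Our pairwise tests use this averaging idea. We know of no earlier unbounded separation, in this model, between maximum likelihood and all functions of the exact empirical correlations.

Kandiros et al. (2023) bounded the total variation distance between latent Ising trees by the largest difference of their correlations, times a polynomial in the number of leaves. Koehler & Mossel (2022) and Huang & Mossel (2024) proved limitations of low-degree polynomials for estimating the root of a known tree.

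Section 6 uses the electrical description of linear estimators due to Evans et al. (2000). Lemma 2 is a version of the capacity bound of Pemantle & Peres (2010).

## 2. Preliminaries and Problem Statement

We write $D(Q\|P)$ for the KL-divergence and $h^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$, so that $h^2\le D$. The *degree* of a function on $\{\pm1\}^d$ is that of its multilinear expansion. Proofs are in the appendices.

### 2.1 System Model

We use the model of Tandon et al. (2021). Let $\mathrm T$ be a tree on $d\ge4$ nodes, carrying uniform spins $X_j\in\{\pm1\}$. The products $X_iX_j$ along the edges are independent of each other and of $X_1$. Their means satisfy $0<\rho_{\min}\le|\rho_{i,j}|\le\rho_{\max}<1$, and we take $\rho_{\max}\ge1/2$.

The observation $Y_j$ is $X_j$ negated independently with probability $q_j\le q_{\max}<1/2$. Put $\eta_j=1-2q_j$. We identify a model with the law $P$ of $Y$.

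### 2.2 Equivalent Tree Structures and Latent Trees

The class $[\mathrm T]$ consists of the trees obtained from $\mathrm T$ by exchanging leaves with their neighbors. Attach each $Y_j$ to $X_j$ by an edge of correlation $\eta_j$. Then suppress the vertices of degree two, multiplying the correlations of their edges. The resulting leaf-labeled tree, the *shape* of $P$, encodes exactly $[\mathrm T]$.

More generally, let $\mathcal L$ be the class of leaf distributions of zero-field Ising trees with leaves $1,\dots,d$ in which

- every internal vertex has degree at least three;
- every edge correlation $\rho_e$ is nonzero, and $|\rho_e|\le\rho_{\max}$ on internal edges.

This class contains all the noisy trees above, and also trees with unobserved nodes. A *split* is the bipartition of the leaves defined by an edge. After changing the signs of some coordinates, we may assume that the true model has positive edge correlations.

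### 2.3 Problem Statement

An estimator $\Psi$, possibly randomized, maps $n$ independent samples to a shape. Its error exponent is
$$E(\Psi,P)=\liminf_{n\to\infty}-\tfrac1n\log\Pr\nolimits_P(\Psi\ne\text{shape of }P).$$
It has *order $k$* if it depends only on $n$ and the empirical marginals of all $k$-element sets of nodes. SGA and the algorithm of Katiyar et al. (2020) have order 2. Every method that combines four-node tests has order 4.

Fix a class $\mathcal M\subseteq\mathcal L$. Let $E_k(P)$ be the supremum of $E(\Psi,P)$ over order-$k$ estimators that are consistent on $\mathcal M$. Let $E^*(P)=E_d(P)$, which is the supremum over all consistent estimators. We ask:

(a) How large is $E_k(P)$, and does some fixed order attain $E^*(P)$?

(b) How much smaller than $E^*(P)$ can $E_2(P)$ be?

Sections 3–5 address (a), and Sections 5 and 6 address (b).

Write $R\sim_kR'$ if $R$ and $R'$ have the same $k$-wise marginals. Define
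$$I_P(R)=\min_{R'\sim_kR}D(R'\|P),\qquad C_k(P,Q)=\min_R\max\{I_P(R),I_Q(R)\}.$$
Let $\hat R$ be the empirical distribution. Let $\Psi_k$ output the shape of a model $Q\in\mathcal L$ that minimizes $I_Q(\hat R)$ to within $1/n$. Thus $\Psi_{\rm ML}=\Psi_d$ is maximum likelihood.

**Proposition 1.** *Let $Q$ range over models whose shape differs from that of $P\in\mathcal M$.*

*(a) $E_k(P)\le I_P(Q)$ whenever $Q\in\mathcal M$ and $\operatorname{supp}Q\subseteq\operatorname{supp}P$.*

*(b) $E(\Psi_k,P)\ge\inf_{Q\in\mathcal L}C_k(P,Q)$.*

*(c) $E_k(P)\ge\inf_{Q\in\mathcal L}I_P(Q)$ for $k\ge2$.*

## 3. Impossibility Result

In Sections 3–5, $P$ is a noisy Markov chain on $1,\dots,d$ whose interior nodes satisfy $q_j\ge q_{\min}>0$. Constants, including those in $O(\cdot)$ and $\asymp$, depend only on $k,\rho_{\min},q_{\min},q_{\max}$. They do not depend on $d$ or $\rho_{\max}$.

Edge $x$ joins nodes $x$ and $x+1$. It is *flipped* if $X_x\ne X_{x+1}$, an event of probability $p_x$. We absorb the noise of nodes $1$ and $d$ into the end edges, so that $Y_1=X_1$ and $Y_d=X_d$.

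For $2\le i\le d-2$, the *swap at $i$* exchanges the positions of nodes $i$ and $i+1$, each keeping its noise level. The class $\mathcal M$ may be any subclass of $\mathcal L$ that contains $P$ and its swaps. The class of Section 2.1 is an example.

For such an edge $i$, define
$$\Lambda_i(w)=\sum_{|x-i|<w}p_x,\qquad V_i(\beta)=\sum_xp_xe^{-\beta|x-i|}.$$
Starting from $W_0(i)=1$, define integer window sizes by
$$w_t=\min\{w\ge1:\ W_{t-1}(i)\,w\,\Lambda_i(w)\ge1\},\qquad W_t(i)=w_1\cdots w_t.\tag{1}$$
Then $w_1\ge w_2\ge\cdots$. All minima over $i$ below are over $2\le i\le d-2$.

**Theorem 1 (Limit of order-$k$ estimators).** *For every $k\ge2$,*
$$E_k(P)\le C\min_i p_i^2\,W_{k-1}(i).$$
*For even $k$, the same bound holds for $E_{k+1}(P)$. Moreover, with $\bar\beta=1+\log\frac{1-q_{\min}}{q_{\min}}$,*
$$E^*(P)\le C\min_ip_i^2/V_i(\bar\beta).$$

A swap changes a sample only when edge $i$ is flipped. The proof imitates such a flip by flips of nearby edges, and repairs the discrepancy by perturbing the noise at the nodes in between. Each repair is a problem of the same kind with degree smaller by one, which leads to the recursion (1).

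The theorem applies even to an estimator that is told the model is either $P$ or one specified swap of it.

## 4. Nested Averaging and a Matching Sufficiency Result

To decide the order of two neighboring nodes, one should find the samples in which a flip occurred near them, and check which node sides with the left part of the chain.

The difference between a left average and a right average detects such flips. A long window has little noise, but also responds to many irrelevant flips. Multiplying by a second difference, over a shorter window, suppresses most of those. The second window can be short because the first factor has already removed most of the noise. The product of $k-1$ differences over the windows (1) is optimal.

**Theorem 2 (Achievable exponents).**

*(a) For every even $k$, $E_k(P)\ge c\min_ip_i^2W_{k-1}(i)$. Hence*
$$E_k(P)\asymp E_{k+1}(P)\asymp\min_ip_i^2\,W_{k-1}(i).$$

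*(b) Let $\beta=(1-2q_{\max})^2/2$. Every $Q\in\mathcal L$ of a different shape satisfies*
$$h^2(P,Q)\ge c\min_ip_i^2/V_i(\beta).$$
*The same lower bound holds for $E(\Psi_{\rm ML},P)$.*

The alternatives here are arbitrary trees with arbitrary noise. As the definition of $E_k(P)$ permits, the estimator behind part (a) may depend on $P$. Corollary 1 removes its dependence on the unknown order of the nodes in the homogeneous case.

## 5. Error Exponent Analyses for Two Chains

### 5.1 The homogeneous chain

**Corollary 1 (A strict hierarchy).** *Let the endpoints be noiseless and let all other nodes have noise $q\in(0,1/2)$. Let every edge flip with a sufficiently small probability $p$, and let $d\ge1/p$. For every even $k$,*
$$E_k(P)\asymp p^{\,1+2^{1-k}},\qquad E(\Psi_{\rm ML},P)\asymp E^*(P)\asymp p.$$
*A single consistent order-$k$ estimator attains the first rate at all relabelings of $P$. A consistent test of $P$ against a swap that sees only four fixed nodes has exponent $O(p^2)$.*

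| Information used | Best exponent, up to constants |
|---|---|
| One quartet | at most $p^2$ |
| All pairwise correlations | $p^{3/2}$ |
| All four-node marginals | $p^{9/8}$ |
| All six-node marginals | $p^{33/32}$ |
| The full samples | $p$ |

Averaging therefore improves polynomially on the individual tests of SGA, but it stays polynomially behind maximum likelihood.

### 5.2 A chain with a quadratic gap

Give every node the same noise $q\in(0,1/2)$, and put $\beta=(1-2q)^2/2$. For large $N$, let $d=2N+2$ and $\ell=e^{-\beta N}$. Let edge $x$ flip with probability $\ell e^{\beta|x-N-1|/2}$, before the end noise is absorbed. Thus we may take $\rho_{\max}=1-2\ell$.

**Corollary 2 (Quadratic gap).** *Fix $k\ge2$ and let $N\to\infty$.*

*(a) $E(\Psi_{\rm ML},P)\asymp E^*(P)\asymp\ell$, whereas $E_k(P)\le C\ell^2\log^{k-1}(1/\ell)$.*

*(b) Fix $\varepsilon>0$ and let $q$ be a sufficiently small constant. One estimator recovers the shape of any relabeling of $P$ from $O(\ell^{-1}\log^2(1/\ell))$ samples, with probability $1-o(1)$. With $n\le\ell^{-2+\varepsilon}$ samples, every order-$k$ estimator fails with probability at least $1/2-o(1)$ on $P$ or on its middle swap.*

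## 6. A Square Law for All Trees

Now let $\mathcal M=\mathcal L$. All constants in this section are absolute.

Removing an internal vertex $u$ divides the leaves into *branches*. A *group* at $u$ is a nonempty union of branches. A *probe* of a leaf set $A$ is a nonnegative linear combination $Z$ of $(Y_a)_{a\in A}$ with unit variance. The *strength* of $A$ at $u$ is
$$s_A=\max_Z\,(\mathbb E[X_uZ])^2.$$
Strengths of groups are computed by three rules. A leaf has strength 1 at itself. Crossing an edge $e$ multiplies the strength by $\rho_e^2$. The conductance $s/(1-s)$ adds over the branches of a group.

There are two elementary ways to change a shape. To each such *move* $\mu$ we assign a length $\lambda_\mu$ and a visibility $\Gamma_\mu$.

- **Sliding.** Take an internal edge $e=\{u,v\}$ and partition the other branches at $u$ into two groups $A,C$. Let $F$ consist of all leaves outside $A\cup C$, with its strength measured at $v$. Set $\lambda=1-\rho_e^2$ and $\Gamma=s_A\min\{s_C,\ s_F/\rho_e^2\}$.
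- **Pairing.** Take two branches $A,C$ at a vertex of degree at least four. Set $\lambda=\lambda_0:=1-\rho_{\max}^2$ and $\Gamma=s_As_C$.

**Theorem 3 (Square law).** *Every $P\in\mathcal L$ satisfies*
$$E(\Psi_2,P)\ge c\min_\mu\lambda_\mu^2\Gamma_\mu.\tag{2}$$
*Suppose that no vertex meets two edges of correlation above $\rho_{\max}$, as holds for every noisy tree of Section 2.1. Then*
$$E^*(P)\le C\min_\mu\lambda_\mu\Gamma_\mu\log(2/\lambda_\mu).\tag{3}$$
*Consequently,*
$$E(\Psi_2,P)\ge c\max\left\{\frac{E^*(P)^2}{\log^2(2+1/E^*(P))},\ \frac{\lambda_0\,E^*(P)}{\log(2/\lambda_0)}\right\}.\tag{4}$$
*If the shape is binary, as it is for a chain, the extra hypothesis and all the logarithms can be dropped.*

Corollary 2 shows that both terms in (4) are sharp up to logarithmic factors. For fixed $\rho_{\max}$, the theorem gives
$$E(\Psi_2,P)\asymp E^*(P)\asymp\min_\mu\Gamma_\mu$$
uniformly over all these trees. Large depth, weak edges and heavy noise therefore cost correlations only a constant factor. An unbounded loss requires internal edges with correlation near one.

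## 7. Discussion and Future Work

Three questions remain. First, the formula of Theorem 2 covers chains; on branching trees, flips of side branches should change the recursion (1). Second, our results are information-theoretic, and we do not claim that the estimators run in polynomial time. Finally, the square law is proved for zero external field and for consistency over $\mathcal L$. It would be interesting to know what replaces it for asymmetric models.

## References

Bahadur, R. R. On the asymptotic efficiency of tests and estimates. *Sankhyā*, 22, 1960.

Birgé, L. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42, 2006.

Casanellas, M., Garrote-López, M., and Zwiernik, P. Robust estimation of tree structured models. arXiv:2102.05472, 2021.

Chow, C. K. and Liu, C. N. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inf. Theory*, 14, 1968.

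Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

Evans, W., Kenyon, C., Peres, Y., and Schulman, L. J. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 10, 2000.

Huang, H. and Mossel, E. Low degree hardness for broadcasting on trees. *NeurIPS*, 2024.

Kandiros, A. V., Daskalakis, C., Dagan, Y., and Choo, D. Learning and testing latent-tree Ising models efficiently. *COLT*, 2023.

Katiyar, A., Shah, V., and Caramanis, C. Robust estimation of tree structured Ising models. arXiv:2006.05601, 2020.

Kester, A. D. M. and Kallenberg, W. C. M. Large deviations of estimators. *Ann. Statist.*, 14, 1986.

King, V., Zhang, L., and Zhou, Y. On the complexity of distance-based evolutionary tree reconstruction. *SODA*, 2003.

Koehler, F. and Mossel, E. Reconstruction on trees and low-degree polynomials. *NeurIPS*, 2022.

Lacey, M. R. and Chang, J. T. A signal-to-noise analysis of phylogeny estimation by neighbor-joining. *Math. Biosci.*, 199, 2006.

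Newman, C. M. Gaussian correlation inequalities for ferromagnets. *Z. Wahrsch. Verw. Gebiete*, 33, 1975.

Pemantle, R. and Peres, Y. The critical Ising model on trees, concave recursions and nonlinear capacity. *Ann. Probab.*, 38, 2010.

Roch, S. Toward extracting all phylogenetic information from matrices of evolutionary distances. *Science*, 327, 2010.

Roch, S. and Sly, A. Phase transition in the sample complexity of likelihood-based phylogeny inference. *Probab. Theory Related Fields*, 169, 2017.

Semple, C. and Steel, M. *Phylogenetics*. Oxford University Press, 2003.

Steel, M. A., Hendy, M. D., and Penny, D. Loss of information in genetic distances. *Nature*, 336, 1988.

Tan, V. Y. F., Anandkumar, A., Tong, L., and Willsky, A. S. A large-deviation analysis of the maximum-likelihood learning of Markov tree structures. *IEEE Trans. Inf. Theory*, 57, 2011.

Tandon, A., Tan, V. Y. F., and Zhu, S. Exact asymptotics for learning tree-structured graphical models with side information: noiseless and noisy samples. *IEEE J. Sel. Areas Inf. Theory*, 1, 2020.

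Tandon, A., Yuan, A. H. J., and Tan, V. Y. F. SGA: A robust algorithm for partial recovery of tree-structured graphical models with noisy samples. arXiv:2101.08917, 2021.

## A. Proof of Proposition 1

We use the standard bounds on the probability of a type (Cover & Thomas, 2006, Ch. 11).

(a) Let $R\sim_kQ$ attain $I_P(Q)$, and put $R_t=(1-t)R+tQ$ for $0<t<1$. Consider the signed measures on $\operatorname{supp}R_t$ whose moments of orders $0,\dots,k$ vanish. They form a rational subspace containing $R_t-Q$. Choose a rational point $\sigma$ of it so close to $R_t-Q$ that $Q+\sigma>0$ on $\operatorname{supp}R_t$.

If $\Psi$ is consistent, there are types $Q_n\to Q$, supported in $\operatorname{supp}Q$, at which it outputs the shape of $Q$ with probability at least $1/2$. For large $n$ with $n\sigma$ integral, $Q_n+\sigma$ is a type with the same $k$-wise marginals. Hence $E(\Psi,P)\le D(Q+\sigma\|P)$. Let $\sigma\to R_t-Q$, and then $t\to0$.

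(b) If $\Psi_k$ selects a model $Q$ of the wrong shape, then $I_Q(\hat R)\le I_P(\hat R)+1/n$. So $D(\hat R\|P)\ge I_P(\hat R)\ge C_k(P,Q)-1/n$, and the claim follows by summing over types.

(c) Fix $0<t<\inf_QI_P(Q)$. Output the shape of $P$ if $I_P(\hat R)<t$, and run $\Psi_2$ otherwise. This has exponent at least $t$ at $P$. It is consistent because $I_P$ is lower semicontinuous and $\Psi_2$ is consistent by (2). The proof of (2) uses only part (b). ∎

## B. Proof of Theorem 1

Fix $i$, write $W_t=W_t(i)$, and let $Q$ be the swap at $i$. Expectations are under $P$ unless marked otherwise.

Let $X^{(x)},Y^{(x)}$ denote $X,Y$ with all coordinates greater than $x$ negated. Let $\partial_jf$ be the coefficient of $Y_j$ in $f$. Let $B_0$ be the set of all edges, and let $B_t=\{x\in B_0:|x-i|<w_t\}$.

**Lemma 1.** *Let $0\le t<k$, $x\in B_t$ and $|\phi(X)|\le1$. There is a function $H(X,Y)$, of degree at most $t$ in $Y$, with $\|H\|_\infty\le CW_t$ and $\mathbb EH^2\le CW_t$, such that*
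$$\mathbb E[Hf(Y)]=\mathbb E[\phi(X)f(Y^{(x)})]\quad\text{whenever }\deg f\le t.$$

*Proof.* For $t=0$, take $H=\phi$. For $t\ge1$, choose $B\subseteq B_t$ such that $\Lambda=\sum_{y\in B}p_y$ lies between $\min\{\Lambda_i(w_t),1/2\}$ and $1$. By (1), $1/\Lambda\le2W_t$.

Define a probability vector $(\pi_y(X))_{y\in B}$ as follows. If no edge of $B$ is flipped, put $\pi_y=p_y/\Lambda$. Otherwise put all the mass on the first flipped edge of $B$.

Since $f(Y^{(j)})-f(Y^{(j-1)})=2Y_j\,\partial_jf(Y^{(j)})$, telescoping gives
$$f(Y^{(x)})=\sum_{y\in B}\pi_y(X)f(Y^{(y)})+2\sum_j\tau_j(X)\,Y_j\,\partial_jf(Y^{(j)}).\tag{5}$$
Here $|\tau_j|\le1$, and $j$ ranges over the at most $2w_t$ interior nodes with $j-1,j\in B_t$. We multiply (5) by $\phi$ and represent the two sums separately.

In the first sum, substitute $(X,Y)\mapsto(X^{(y)},Y^{(y)})$. This toggles edge $y$ and preserves the noise. The expectation becomes $\mathbb E[H'f]$, where
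$$H'(X)=\sum_{y\in B}(\phi\pi_y)(X^{(y)})\,\frac{\Pr(X^{(y)})}{\Pr(X)}.$$
An unflipped edge $y$ contributes at most $2p_y$ in absolute value. A flipped edge contributes only if it is the sole flipped edge of $B$, and then contributes at most $1/\Lambda$. So $\|H'\|_\infty\le4W_t$. Since $\mathbb E|H'|\le1$, also $\mathbb EH'^2\le4W_t$.

In the second sum, replace $Y_j$ by its conditional mean $\eta_jX_j$. Since $j\in B_{t-1}$, induction with the weight $\phi\tau_j\eta_jX_j$ expresses the $j$th term as $2\mathbb E[H_j\partial_jf]$. Averaging over the noise at $j$, we may assume that $H_j$ does not depend on $Y_j$. Put
$$G_j=(Y_j-\eta_jX_j)/(1-\eta_j^2).$$
Then $\mathbb E[G_j\mid X]=0$ and $\mathbb E[G_jY_j\mid X]=1$, so the term equals $2\mathbb E[G_jH_jf]$.

Take $H=H'+2\sum_jG_jH_j$. Its supremum norm is $O(W_t+w_tW_{t-1})=O(W_t)$. Given $X$, the products of distinct $G_j$ are orthogonal, and each product occurs in at most $t$ of the terms $G_jH_j$. Therefore
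$$\mathbb E\Big(\sum_jG_jH_j\Big)^2\le t\sum_j\mathbb E[G_j^2H_j^2]=O(w_tW_{t-1}).\qquad∎$$

**The bound on $E_k$.** Let $\deg F\le k$. Write $F=f_0+Y_if_1+Y_{i+1}f_2+Y_iY_{i+1}f_3$, where the coefficients involve neither $Y_i$ nor $Y_{i+1}$. The swap negates these two coordinates when edge $i$ is flipped, and changes nothing otherwise. With $\phi=X_i\mathbf 1\{X_i=X_{i+1}\}$, this gives
$$\mathbb E_QF-\mathbb E_PF=-\frac{2p_i}{1-p_i}\,\mathbb E\big[\phi\cdot(\eta_if_1-\eta_{i+1}f_2)(Y^{(i)})\big].$$

Apply Lemma 1 with $t=k-1$ and $x=i$, and average $H$ over the noise at $i$ and $i+1$. The bounded weight $U=1/(4\Pr(Y_i,Y_{i+1}\mid X))$ makes these two coordinates uniform. Hence
$$g=-\frac{2p_i}{1-p_i}\,H\,U\,(\eta_iY_i-\eta_{i+1}Y_{i+1})$$
satisfies $\mathbb E[gF]=\mathbb E_QF-\mathbb E_PF$ for all such $F$. Moreover, $\|g\|_\infty\le Cp_iW_{k-1}$ and $\mathbb Eg^2\le Cp_i^2W_{k-1}$.

If $\|g\|_\infty\le1$, reweighting by $1+g$ produces a law $R\sim_kQ$ with $D(R\|P)\le\mathbb Eg^2$. Otherwise $p_iW_{k-1}\ge1/C$, and we take $R=Q$. Conditioning on $X$ then gives $D(Q\|P)=O(p_i)=O(p_i^2W_{k-1})$. Since $P$ has full support, Proposition 1(a) applies.

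For even $k$, symmetrize $R$ under $y\mapsto-y$. This matches all odd moments as well, and does not increase the divergence.

**The bound on $E^*$.** Let $P_i(y)=\Pr(Y=y,\text{ edge }i\text{ flipped})$. Then $|Q-P|\le CP_i$, so
$$D(Q\|P)\le\sum_y\frac{(Q(y)-P(y))^2}{P(y)}\le C^2p_i\max_y\frac{P_i(y)}{P(y)}.$$
Negating one interior coordinate changes $P$ by a factor of at most $e^{\bar\beta-1}$. Hence, for every edge $x$,
$$P_i(y)\le2p_iP(y^{(i)})\le2p_ie^{(\bar\beta-1)|x-i|}P(y^{(x)})\le2p_ie^{(\bar\beta-1)|x-i|}P(y)/p_x.$$
Finally, $V_i(\bar\beta)\le3\max_xp_xe^{-(\bar\beta-1)|x-i|}$. ∎

## C. Proof of Theorem 2

Fix $Q\in\mathcal L$ of a different shape. For part (a), put $\delta^2=I_P(Q)$ and call $F$ *admissible* if $\deg F\le k$. For part (b), put $\delta=h(P,Q)$ and call every $F$ admissible.

In both cases some $R$ with $h(R,P)\le\delta$ agrees with $Q$ on admissible functions. Writing $R-P=2\sqrt P(\sqrt R-\sqrt P)+(\sqrt R-\sqrt P)^2$, we get
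$$|\mathbb E_PF-\mathbb E_QF|\le2\delta\,(\mathbb E_PF^2)^{1/2}+\delta^2\|F\|_\infty.\tag{6}$$

Put $r=k-1$. Let $V=1/W_r(i)$ in part (a) and $V=V_i(\beta)$ in part (b). Minimality in (1) gives
$$\Lambda_i(w_t-1)\le2/W_t\quad\text{if }w_t\ge2.\tag{7}$$
Since $w_1\ge2$, we have $p_i\le2V$ in both parts. So we may assume that $\delta$ is below a small constant. We shall find an edge $2\le i\le d-2$ with
$$p_i=O(\delta\sqrt V+\delta^2).\tag{8}$$
This yields $\delta^2\ge cp_i^2/V$. The theorem then follows from Proposition 1, since $C_d(P,Q)\ge h^2(P,Q)/4$.

**Step 1: the noise levels nearly agree.** Let $\Sigma,\Sigma'$ be the correlation matrices of $P,Q$. By (6), they differ entrywise by $O(\delta)$. In particular $\Sigma'_{a,a+1}\ge c$, so we may take all edge correlations of $Q$ positive.

For $1<j<d$, let $X'_j$ be the spin at the neighbor of leaf $j$ in $Q$, and let $\eta'_j$ be the correlation of the edge joining them. For $j\in\{1,d\}$, put $X'_j=Y_j$ and $\eta'_j=1$.

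For interior $j$ and distinct $a,b\ne j$, we have $\Sigma_{ja}\Sigma_{jb}\le\eta_j^2\Sigma_{ab}$. Equality holds if $a,b$ lie in different branches at the neighbor of $j$. The same is true with primes. Taking $a=j-1$ and $b=j+1$ gives $\eta'_j\ge\eta_j-O(\delta)$.

Conversely, every branch of $Q$ contains a leaf $a$ for which $a-1$ or $a+1$ lies outside the branch. That leaf has correlation at least $c$ with the vertex at which the branch is taken. Choosing such leaves $a,b$ in two other branches at the neighbor of $j$ gives $\Sigma'_{ab}\ge c^2$, and hence $\eta'_j\le\eta_j+O(\delta)$. Thus
$$\eta'_j=\eta_j+O(\delta),\qquad\mathbb E_Q[X'_aX'_b]=\mathbb E_P[X_aX_b]+O(\delta).\tag{9}$$

**Step 2: a first discrepancy.** Insert edges of correlation one to make $Q$ binary, keeping its shape different from that of $P$. Root both shapes at leaf $d$, and call the leaf set below a vertex a *clade*.

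The clades of $P$ are singletons and initial intervals. A smallest clade of $Q$ that is not a clade of $P$ is a union of two of these. So for some $2\le i<j\le d-1$, the sibling of leaf $j$ in $Q$ is either

1. the leaf $i$, in which case $X'_i=X'_j$; or
2. the clade $\{1,\dots,i-1\}$, in which case $X'_j$ separates this clade from the rest of $Q$.

In case 2, $\mathbb E_Q[X'_{i-1}X'_i]\le\mathbb E_Q[X'_{i-1}X'_j]$. In either case, (9) gives
$$p_i\le\Pr\nolimits_P(X_i\ne X_j)=O(\delta),\qquad\Pr\nolimits_Q(X'_i\ne X'_j)=O(\delta).\tag{10}$$
This already proves (8) if $V$ is bounded below.

**Step 3: reduction to a flip detector.** It suffices to find a bounded $f$, involving neither $Y_i$ nor $Y_j$, and of degree at most $r$ in part (a), such that
$$\mathbb E_Pf^2=O(V),\tag{11}$$
$$\mathbb E_P[(X_i-X_j)f]\ge cp_i-O(\delta\sqrt V),\tag{12}$$
$$\mathbb E_Q[(X'_i-X'_j)f]\le O(\delta\sqrt V+\delta^2).\tag{13}$$
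Indeed, take $F=(Y_i/\eta'_i-Y_j/\eta'_j)f$. Its mean under $Q$ is the left side of (13). By (9) and (11), its mean under $P$ is within $O(\delta\sqrt V)$ of the left side of (12). So (6) gives (8).

In case 1, the left side of (13) is zero. We therefore check (13) only in case 2.

**Step 4: the detector for part (a).** Let $s$ be the number of $t\le r$ with $w_t\ge10r$. Then $W_s\asymp W_r$, and by (10) we may assume $s\ge1$. For $1\le t\le r$, define the disjoint sets of offsets
$$M_t=\{1\le m\le w_{\min(t,s)}-2:\ m\equiv t\!\!\pmod r,\ m\ne j-i\}.$$
They satisfy $|M_t|\ge w_{\min(t,s)}/(2r)$.

Let $L_t$ be the average of $Y_a/\eta_a$ over $a=\max(i-m,1)$, $m\in M_t$. Let $R_t$ be the corresponding average over $a=\min(i+m,d)$. Only the noiseless endpoints can be repeated, so these averages are independent given $X$.

We correct the product $\prod_t(L_t-R_t)$ for flips on the left. Draw a node $a_t$ from each left window, using independent uniform offsets. Let $\nu$ be the law of $(X_{a_t}X_i)_{t\le r}$ on the group $\{\pm1\}^r$. Its Fourier coefficients are
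$$m_S=\mathbb E_P\Big[\prod_{t\in S}L_t\ \Big|\ X_i=1\Big].$$
By (7), $\nu$ gives mass at least $3/4$ to the identity, and $\nu(\omega_t=-1)\le2/W_t$ for $t\le s$. The Neumann series therefore gives a convolution inverse $\bar\nu$ with $\|\bar\nu\|_1\le2$ and $|\bar\nu|(\omega_t=-1)\le8/W_t$. Define
$$f=\sum_\omega\bar\nu(\omega)\prod_t(\omega_tL_t-R_t)=\sum_{S}\frac1{m_S}\prod_{t\in S}L_t\prod_{t\notin S}(-R_t).$$

*Proof of (11).* Call $t\le s$ *bad* if $\omega_t=-1$ or some edge $x$ with $|x-i|\le w_t-2$ is flipped. Under $|\bar\nu|\otimes P$, this event has mass $O(1/W_t)$.

Given $X$, the factors $\omega_tL_t-R_t$ are bounded and independent. If $t\le s$ is not bad, its factor has mean zero and variance $O(1/w_t)$. So if $t$ is the largest bad index, with $t=0$ when there is none, the product has conditional second moment $O(W_t/W_s)$. Cauchy–Schwarz over $\omega$ and summation over $t$ give $\mathbb E_Pf^2=O(1/W_s)$.

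*Proof of (12).* Averaging $f$ over everything to the left of $i$ gives exactly $\prod_t(X_i-R_t)$. Hence the left side of (12) equals
$$\mathbb E_P\Big[(X_i-X_j)\prod_t\big(X_i-\mathbb E_P[R_t\mid X]\big)\Big].$$
Each of the $r+1$ factors is zero or has the sign of $X_i$. Since $r+1$ is even, the integrand is nonnegative. It equals $2^{r+1}$ when edge $i$ is the only flipped edge from $i$ up to $j$ and through the right windows. By (7) and (10), that event has probability at least $cp_i$.

*Proof of (13).* We claim that $\mathbb E_Q[\prod_{t\in S}L_t\mid X'_j=1]=m_S+O(\delta)$. For even $|S|$, apply (6) to $\prod_SL_t$. For odd $|S|$, apply it to $(Y_j/\eta'_j)\prod_SL_t$, and use (9) and (10).

Now average $f$ under $Q$ over the clade $\{1,\dots,i-1\}$ and over the noise in the right windows. By (9), the result is $\prod_t(X'_j-\bar R_t)+O(\delta)$, where each $\bar R_t\in[-1,1]$ is an average of spins $X'_a$. The main term times $X'_i-X'_j$ is nonpositive. By (10), the remainder contributes $O(\delta^2)$.

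**Step 5: the detector for part (b).** Put $N=\lfloor\beta^{-1}\log(1/(2V))\rfloor$. By (10), we may assume $N\ge1$. Then $e^{-\beta N}=O(V)$ and $\sum_{|x-i|\le N}p_x\le1/2$.

Consider the sequences $Y_{i-1},Y_{i-2},\dots$ and $Y_{i+1},Y_{i+2},\dots$, omitting $Y_j$ and repeating an endpoint once it is reached. Let $A_\pm$ be the event that the first $N$ partial sums of the left sequence all have strict sign $\pm$. Define $B_\pm$ likewise on the right, and put
$$f=\mathbf 1_{A_+}\mathbf 1_{B_-}-\mathbf 1_{A_-}\mathbf 1_{B_+}.$$

Suppose $X_i=1$ and the nearest flipped edge on one side is $x$. Then at least the first $|x-i|-1$ terms on that side are independent with means at least $1-2q_{\max}$. Hoeffding's inequality gives
$$\Pr\nolimits_P(A_-\mid X_i=1)+\Pr\nolimits_P(B_-\mid X_i=1)=O(V+e^{-\beta N})=O(V).$$
This proves (11).

A $\pm1$ walk whose independent steps have mean at least $\eta>0$ stays positive with probability at least $\eta$. Consider the event that edge $i$ is the only flipped edge within distance $N$ of $i$ and between $i$ and $j$. It shows that the positive part of $(X_i-X_j)f$ has mean at least $cp_i$. The negative part has mean at most
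$$2\Pr\nolimits_P(A_-\mid X_i=1)\Pr\nolimits_P(X_i\ne X_j)=O(\delta V).$$
Since $V=O(1)$, this proves (12).

In case 2, the left side of (13) is at most $2\Pr_Q(A_-\mid X'_j=1)\Pr_Q(X'_i\ne X'_j)$. By (6), (9) and (10),
$$\Pr\nolimits_Q(A_-\mid X'_j=1)=\mathbb E_Q[\mathbf 1_{A_-}(1+Y_j/\eta'_j)]=O(V+\delta).$$
Together with (10), this proves (13). ∎

## D. Proofs of Corollaries 1 and 2

**Corollary 1.** We have $p\min(w,d-1)\le\Lambda_i(w)\le2pw$ and $pW_{t-1}\le2$. So (1) gives $W_t\asymp(W_{t-1}/p)^{1/2}$, and hence $W_t\asymp p^{-1+2^{-t}}$. Also $V_i(\beta)\asymp V_i(\bar\beta)\asymp p$. Theorems 1 and 2 now give the exponents.

On four fixed nodes, every outcome has probability at least $c$, and a swap changes it by $O(p)$. The divergence is therefore $O(p^2)$, and the argument of Proposition 1(a) applies.

For the simultaneous statement, let $P'$ be a relabeling of a different shape, and suppose that $\delta^2=C_k(P,P')$ is small. The argument for (6), applied to both models, gives
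$$|\mathbb E_PF-\mathbb E_{P'}F|=O\big(\delta(\mathbb E_PF^2+\mathbb E_{P'}F^2)^{1/2}+\delta^2\big)$$
for bounded $F$ of degree at most $k$. Step 1 of Appendix C shows that the two chains have the same endpoints. Orient $P'$ from node 1.

Choose $i<j$ that appear in reversed order in $P'$, with $j-i$ maximal. In $P'$, all nodes below $i$ precede $j$, all nodes above $j$ follow $i$, and no node moves by more than $j-i$ places. As in Step 2, $u:=(j-i)p=O(\delta)$.

Take $F=(Y_i-Y_j)\prod_t(L_t-R_t)$, now measuring the right windows from $j$. In either model, given $X_i\ne X_j$, the span of the windows contains no further flip with probability $1-O(\sqrt p+u)$. So $\mathbb E_PF\ge cu$ and $\mathbb E_{P'}F\le0$.

The span of the $t$th pair of windows contains a flip with probability $O(1/W_t+u)$ in both models. The proof of (11) therefore bounds both second moments by $O(1/W_{k-1}+u)$. Hence
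$$\delta^2\ge c\min\{u,\ u^2W_{k-1}\}\ge c'p^2W_{k-1}.$$
For $t$ a small multiple of $p^2W_{k-1}$, the regions $\{I_{P'}<t\}$ of differently shaped relabelings are thus disjoint. The construction of Proposition 1(c) applies to all of them at once. ∎

**Corollary 2(a).** An edge $i$ at distance $m\ge1$ from the nearer end edge has $p_i=\sqrt\ell\,e^{-\beta m/2}\ge\ell$ and $V_i(\beta)=O(e^{-\beta m}+p_i)$. So $p_i^2/V_i(\beta)\ge c\ell$.

At the middle edge, $p_i=\ell\le V_i(\bar\beta)$. Also $w_1\le\max\{N+1,\lceil1/q\rceil\}$, since the end edges flip with probability at least $q$. Apply Theorems 1 and 2.

**Corollary 2(b).** We use the Le Cam–Birgé estimator (Birgé, 2006). For a finite family $\mathcal N$, it returns $\hat P\in\mathcal N$ such that, with probability $1-\tau$,
$$h^2(\hat P,P)\le C\Big(\min_{Q\in\mathcal N}h^2(P,Q)+\frac{\log(|\mathcal N|/\tau)}n\Big).$$
Take all shapes, with edge correlations on a grid of spacing $\ell^2/d$. Then $\log|\mathcal N|=O(\log^2(1/\ell))$ and the approximation error is $O(\ell^2)$. Theorem 2(b), with $\tau=\ell$, gives the first claim.

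For the second, encode $y$ by its set $T$ of negative coordinates, and put $\varphi(T)=(\mathbf 1\{S\subseteq T\})_{1\le|S|\le k}$. An order-$k$ estimator sees only the sum of $\varphi$ over the samples. By Möbius inversion, the unit vector at $S$ equals $\sum_{T\subseteq S}(-1)^{|S\setminus T|}\varphi(T)$. So any difference of two values of $\varphi$ is a signed sum of $O(d^k)$ vectors $\varphi(T)$ with $1\le|T|\le k$.

Under $P$ and its middle swap $Q$, every $T$ with $|T|\le k$ has probability at least $\pi=c(1-q)^d$. Consider $n-1$ independent samples, each from $P$ or $Q$, and a nonempty $T$ of this kind. Restrict attention to the samples drawn from the more frequent law. Condition on which of them lie in $\{\emptyset,T\}$, and on all other samples.

The number equal to $T$ is then $\mathrm{Bin}(M,\theta)$ for some fixed $\theta$. A unit shift changes this law by $O(((M+1)\theta(1-\theta))^{-1/2})$ in total variation. Averaging over the binomial variable $M$ shows that adding $\pm\varphi(T)$ changes the law of the sum by $O((n\pi)^{-1/2})$.

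Now replace the $n$ samples from $P$ by samples from $Q$, one at a time. Each pair can be coupled to differ with probability at most $\ell$. The total variation distance between the two laws of the statistic is therefore
$$O\big(n\ell\,d^k(n\pi)^{-1/2}\big)=O\big(\sqrt n\,\ell^{1-\alpha}d^k\big),\qquad\alpha=\beta^{-1}\log\tfrac1{1-q}.$$
Choose $q$ with $\alpha<\varepsilon/2$. The bound then tends to zero for $n\le\ell^{-2+\varepsilon}$. ∎

## E. Proof of Theorem 3: The Upper Bound

A probe of a group at $u$ equals $X_u$ times a sum of independent variables, one for each branch. Optimizing their weights shows that $\kappa=s/(1-s)$ is additive. For disjoint leaf sets, nonnegativity of covariances and Cauchy–Schwarz give $s_{A\cup B}\le s_A+s_B$.

**Lemma 2.** *For a group $A$ at $u$, let $m=\mathbb E[X_u\mid Y_A]$ and $J=\mathbb E[m\operatorname{atanh}m]$. Then $J\le6\kappa_A$. In particular $\mathbb Em^2\le7s_A$, and $J\le12s_A$ if $s_A\le1/2$.*

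*Proof.* Put $L=\operatorname{atanh}m$, which is half the log-likelihood ratio. Since $J=\mathbb E[L\mid X_u=1]$, it adds over branches, as does $\kappa$.

Moving a distance $t$ along an edge multiplies $m$ by $e^{-t}$. With $z=L\tanh L\le L^2$, we have $\sinh^2L\ge z+z^2/3$. Jensen's inequality gives
$$J'=-J-\mathbb E\sinh^2L\le-2J-J^2/3.$$
The function $6\kappa$ solves the corresponding equality and is infinite at a leaf. Comparing reciprocals and inducting from the leaves gives $J\le6\kappa$. The other claims follow from $\mathbb Em^2\le\min\{1,J\}$. ∎

Suppose that two groups $A,C$ at $u$ are joined to the rest of the tree by an edge $\{u,v\}$ of correlation $\rho$. *Unzipping* gives each group its own copy of $u$ and of this edge. Vertices of degree two are then suppressed.

**Lemma 3.** *If $Q$ is this unzipping of $P$ and $\min\{s_A,s_C\}\le1/2$, then*
$$D(P\|Q)+D(Q\|P)\le84(1-\rho^2)s_As_C.$$

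*Proof.* Assume $s_C\le1/2$. Let $a,c$ be the posterior means of $X_u$ given $Y_A$ and given $Y_C$. Under the product of the marginals of $Y_A$ and $Y_C$, they are independent and symmetric. Given $X_v=1$, the two models have densities
$$f=1+\rho(a+c)+ac,\qquad g=(1+\rho a)(1+\rho c)$$
relative to this product. The remaining leaves have the same conditional law in both. By data processing, the symmetrized divergence is at most
$$\mathbb E[(f-g)\log(f/g)]=(1-\rho^2)\,\mathbb E[ac\log f].$$
For $a,c\ge0$, the average of $ac\log f$ over the four choices of signs is
$$\frac{ac}4\log\Big(1+\frac{4ac(1-\rho^2)}{(1-ac)^2-\rho^2(a-c)^2}\Big)\le ac\operatorname{atanh}(ac)\le a^2c\operatorname{atanh}c.$$
The first inequality uses $|a-c|\le1-ac$. Lemma 2 finishes the proof. ∎

Every alternative $Q$ below lies in $\mathcal L$ and has a different shape. So $E^*\le D(Q\|P)$ by Proposition 1(a). Write $\lambda_e=1-\rho_e^2$.

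**Sliding.** Contracting $e$ amounts to conditioning on its not being flipped. This costs $\log\frac2{1+\rho_e}\le\lambda_e$. Contract $e$ if $s_A,s_C>1/2$, and unzip otherwise. In both cases $E^*\le84\lambda_es_As_C$. Applying this at the other end of $e$ gives, for every internal edge,
$$E^*\le84\lambda_es_F^2.\tag{14}$$

It remains to prove $E^*=O(\lambda_es_As_F/\rho_e^2)$. By monotonicity of strengths, we may assume that $A$ is one branch, with first edge $a$.

If $\rho_a\le\rho_e\rho_{\max}$, reattach $A$ at $v$ with correlation $\rho_a/\rho_e$. Then $P$ is an unzipping of the new model, with strengths $s_A/\rho_e^2$ and $s_F$. Use Lemma 3, or contract $e$ if both exceed $1/2$.

Otherwise $\lambda_a\le2\lambda_e$. The strength of $A$ at the far end of $a$ is $s^\circ=s_A/\rho_a^2\le4s_A/\rho_e^2$. If $s_F\le s^\circ$, apply (14) to $e$. If $s^\circ<s_F$, then $s^\circ<1$, so $a$ is internal, and we apply (14) to $a$. Either way $E^*\le168\lambda_es^\circ s_F$.

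**Pairing.** Put $\rho=\rho_{\max}$. It suffices to treat the two weakest branches at the vertex, with $s_A\le s_C$.

Suppose $s_A\ge1/16$. Choose two branches whose first edges have correlation at most $\rho$, and insert a new edge of correlation $\rho$ above them. With $p=(1-\rho)/2$, the new law is $(1-p)P+pP'$, where $P'$ negates both branches. Since $P'\le p^{-2}P$, convexity bounds the cost by $2p\log(1/p)$. This is $O(\lambda_0\Gamma\log(2/\lambda_0))$.

Suppose $s_A<1/16$. Let $a,c$ be the first edges of $A,C$. If $\rho_c>\rho$, then $C$ is a leaf with $s_C\ge1/4$. We then replace it by a third branch, increasing $\Gamma$ by a factor of at most 4. So we may assume $\rho_c\le\rho$. There are three cases.

- If $\rho_a>\rho^2\ge1/4$, then $a$ is internal, and (14) gives $E^*=O(\lambda_0s_A^2)$.
- If $c$ is internal and $\rho_c>\rho^2$, then sliding $A$ across $c$ gives $E^*=O(\lambda_0s_As_C)$.
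- Otherwise, insert an edge of correlation $\rho$ above $A\cup C$, and divide $\rho_a$ and $\rho_c$ by $\rho$. Then $P$ is an unzipping of the new model, and $s_A/\rho^2\le1/4$. Lemma 3 gives $E^*=O(\lambda_0s_As_C)$.

This proves (3). A binary shape has no pairing moves, so it needs neither the hypothesis nor the logarithm.

To deduce (4), take the move that minimizes $\lambda^2\Gamma$ and put $x=\lambda\Gamma$. Then $\lambda^2\Gamma\ge\max\{x^2,\lambda_0x\}$. By (3), $E^*\le Cx\log(2/\max\{x,\lambda_0\})$. Combining these with (2) gives (4). ∎

## F. Proof of Theorem 3: The Lower Bound

Let $Q\in\mathcal L$ have a different shape. Put $\gamma=C_2(P,Q)$ and $\gamma_0=\min_\mu\lambda_\mu^2\Gamma_\mu\le1$. By Proposition 1(b), it suffices to prove $\gamma\ge c\gamma_0$. We may assume that $\gamma$ is small.

**Step 1: probes have nearly equal covariances.** For a vector $\alpha\ge0$, write $\|\alpha\|_Q^2=\alpha^\top|\Sigma^Q|\alpha$, where $\Sigma^Q$ is the correlation matrix and absolute values are entrywise. Define $\|\alpha\|_P$ likewise.

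An even moment of a zero-field tree is a product of correlations over a pairing by edge-disjoint paths. By Wick's formula, it is at most the corresponding moment of $N(0,|\Sigma^Q|)$ in absolute value. This is the tree case of the inequality of Newman (1975).

Let $\alpha,\beta\ge0$ and $F=\sum_{i,j}\pm\alpha_i\beta_jY_iY_j$, with arbitrary signs. Then
$$\mathbb E_QF^{2m}\le(4m-1)!!\,(\|\alpha\|_Q\|\beta\|_Q)^{2m}.$$
After normalizing $\|\alpha\|_Q\|\beta\|_Q=1$, this gives $\log\mathbb E_Qe^{t(F-\mathbb E_QF)}\le Ct^2$ for $|t|\le1/C$. The variational formula for the KL-divergence, with $|t|=\sqrt\gamma/C$, shows that $D(R\|Q)\le\gamma$ implies $|\mathbb E_RF-\mathbb E_QF|=O(\sqrt\gamma)$. The same holds for $P$.

Choosing the signs of $\Sigma^P-\Sigma^Q$, we obtain
$$\alpha^\top|\Sigma^P-\Sigma^Q|\beta\le C\sqrt\gamma\,(\|\alpha\|_P\|\beta\|_P+\|\alpha\|_Q\|\beta\|_Q).$$
The case $\alpha=\beta$ gives $\|\alpha\|_Q\le2\|\alpha\|_P$. Now replace the edge correlations of $Q$ by their absolute values, which cannot increase the left side. With $\delta=5C\sqrt\gamma$, all nonnegative combinations $Z,Z'$ satisfy
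$$|\mathbb E_P[ZZ']-\mathbb E_Q[ZZ']|\le\delta\,(\mathbb E_PZ^2\ \mathbb E_PZ'^2)^{1/2}.\tag{15}$$

Put $\epsilon=\delta/\sqrt{\gamma_0}$. We show that $\epsilon\ge1/8$. Write $\langle Z,Z'\rangle=\mathbb E_Q[ZZ']$, and let $Z_A$ be an optimal probe of a group $A$ of $P$.

**Step 2: $Q$ has every split of $P$.** Then $Q$ has an extra edge. It separates two branches $A,C$ from two branches $B,G$ at one vertex of $P$. So
$$\langle Z_A,Z_B\rangle\langle Z_C,Z_G\rangle\le(1-\lambda_0)\langle Z_A,Z_C\rangle\langle Z_B,Z_G\rangle.$$
Under $P$ the two products are equal, and each factor is at least $\sqrt{\gamma_0}/\lambda_0$. By (15), $(1-\epsilon\lambda_0)^2\le(1-\lambda_0)(1+\epsilon\lambda_0)^2$ if $\epsilon\le1$. Hence $\epsilon\ge1/4$.

**Step 3: $Q$ lacks a split of $P$.** Refine $Q$ to a binary tree that still lacks this split, using edges of correlation one. If the split could be created at a vertex, first join two branches from opposite sides of it.

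The splits of a binary tree form a maximal compatible family (Semple & Steel, 2003, Ch. 3). So some side of a split of $Q$ is not a group of $P$. A smallest such side is the union of two groups $A,B$ of $P$ that are siblings in $Q$.

Regard $A$ as a group at a vertex $u$ with at least two branches outside $A$. If only one branch is outside, move $u$ one edge into it. Choose $v$ for $B$ in the same way. Then $u\ne v$, since $A\cup B$ is not a group.

The group $A$ does not contain the branch at $u$ toward $v$, since disjointness would then force $A\cup B$ to contain every leaf. So the branches at $u$ outside $A$ and not leading to $v$ form a nonempty group $C$. Define $G$ similarly at $v$.

Let $Z,Z'$ be nonnegative combinations of leaves outside $A\cup B$. Conditioning on the common parent of $A$ and $B$ in $Q$ gives
$$\langle Z_A,Z\rangle=\theta\langle Z_B,Z\rangle,\qquad\langle Z_A,Z\rangle\langle Z_B,Z'\rangle\le\langle Z_A,Z_B\rangle\langle Z,Z'\rangle.\tag{16}$$
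Here $\theta>0$ does not depend on $Z$. Exchanging the roles of $A$ and $B$ if necessary, assume $\theta\le1$.

We need the following quantities in $P$.

- $\tau$ is the correlation of $u$ and $v$. The first and last edges of the path from $u$ to $v$ have correlations $\rho$ and $\bar\rho$. Put $\lambda=1-\rho^2$ and $\bar\lambda=1-\bar\rho^2$.
- $a^2$, $c^2$ and $(\rho f)^2$ are the strengths at $u$ of $A$, $C$ and all remaining leaves.
- $b^2$, $g^2$ and $(\bar\rho\bar f)^2$ are the strengths at $v$ of $B$, $G$ and all remaining leaves.

Write $a_-=\min(a,c)$ and $a_+=\max(a,c)$. The sliding moves at the two ends of the path give
$$\delta\le\epsilon\lambda\min\{ac,\ a_-f/\rho\},\qquad\delta\le\epsilon\bar\lambda\min\{bg,\ g\bar f/\bar\rho\}.\tag{17}$$

Let $S$ be the set of leaves outside $A\cup B\cup C$. For a nonnegative combination $Z$ on $S$, put $z=\mathbb E_P[X_uZ]$ and $\bar z=\mathbb E_P[X_vZ]$. Every leaf of $S$ attaches to the path beyond its first edge, so
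$$\tau z\le\rho^2\bar z.\tag{18}$$

*Case 1: the strength of $S$ at $u$ is at least $(b\tau)^2$.* Let $Z$ be its optimal probe at $u$. Subadditivity gives $z\ge\rho f/\sqrt2$. Apply the identity in (16) to $Z_C$ and to $Z$. By (15) and $\theta\le1$,
$$\theta\,cb\tau\ge ac-2\delta,\qquad\theta\,b\bar z\le az+2\delta.$$
With (18), these give $a-2\delta/c\le\rho^2(a+2\delta/z)$. By (17),
$$\lambda\le\frac{2\delta}{ac}+\frac{2\delta\rho^2}{az}\le(2+2\sqrt2)\,\epsilon\lambda.$$
So $\epsilon\ge1/5$.

*Case 2: that strength is less than $(b\tau)^2$.* Now $\rho f\le\sqrt2\,b\tau$. Let $Z$ be the sum of $Z_G$ and an optimal probe of $S$ at $v$. Then $\mathbb E_PZ^2\le4$, and $\bar z^2$ is at least the strength of $S$ at $v$. The term $Z_G$ contributes $(1-\tau^2)g$ to $\bar z-\tau z$. Together with (18), this gives
$$\Delta:=1-\tau z/\bar z\ \ge\ \max\{\lambda,\ \bar\lambda g/\bar z\}.$$

By (16), the product $\langle Z_A,Z_C\rangle\langle Z_B,Z\rangle$ is at most both $\langle Z_A,Z\rangle\langle Z_B,Z_C\rangle$ and $\langle Z_C,Z\rangle\langle Z_A,Z_B\rangle$. Suppose $\epsilon<1/8$. Then (15) yields
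$$(ac-\delta)(b\bar z-2\delta)\le(a_+z+2\delta)(a_-b\tau+\delta).$$
Expanding and dividing by $acb\bar z$, we get
$$\Delta\le\frac\delta{ac}+\frac{2\delta}{b\bar z}+\frac{\delta z}{a_-b\bar z}+\frac{2\delta\tau}{a_+\bar z}.$$

By (17), the first two terms are at most $\epsilon\Delta$ and $2\epsilon\Delta$. By (18), the third is at most
$$\frac{\delta\rho^2}{a_-b\tau}\le\frac{\sqrt2\,\delta\rho}{a_-f}\le\sqrt2\,\epsilon\Delta.$$
If $\bar z\ge a_+\tau$, the fourth is at most $2\delta/(ac)\le2\epsilon\Delta$. Otherwise subadditivity gives $\bar\rho\bar f\le\sqrt3\,a_+\tau$. Then (17) and $\tau\le\bar\rho$ bound the fourth term by $2\sqrt3\,\epsilon\bar\lambda g/\bar z\le2\sqrt3\,\epsilon\Delta$.

Altogether $\Delta\le(3+\sqrt2+2\sqrt3)\,\epsilon\Delta<\Delta$, a contradiction. Hence $\epsilon\ge1/8$, which proves (2). ∎
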